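# Rates of approximation on ℝ^d by neural networks without scaling and the zeros of the Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best uniform error on the whole space $\mathbb R^d$, $d\ge2$, of linear combinations of $n$ shifted rotations of an unscaled function $g$. Ito's convergence theorem for such sums is insensitive to isolated zeros of the Fourier transform $\hat g$. We show that the rate is sensitive to them. Suppose that $g$ is symmetric and of polynomial growth, and that $\hat g$ is smooth near $\lambda>0$ with a zero of finite order there. Then the error is at least $cn^{-(d+1)/(2d)}$ for every integrable target whose Fourier transform is not identically zero on the sphere of radius $\lambda$. For the ramp function and Schwartz targets this bound is attained up to a logarithm, whereas scaling gives a strictly larger exponent. We also construct entire sigmoid functions which satisfy Ito's condition and realize any prescribed exponent in $(0,(d+1)/(2d)]$ on band-limited Schwartz targets of this kind, with or without derivatives. For other such sigmoid functions, the convergence to a Gaussian is arbitrarily slow.

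*Keywords:* Uniform approximation; Lower bound; Plane wave; Approximation without scaling; Exponential sum; Radon transform; Neural network

## 1. Introduction

A three-layered neural network whose weight vectors have unit length outputs a finite sum

$$\bar f(x)=\sum_{j=1}^n a_j\,g(\omega_j\cdot x-t_j),\qquad a_j,t_j\in\mathbb R,\quad \omega_j\in S^{d-1}.\tag{1.1}$$

Ito [8–10] showed that these sums are often as universal as those in which the activation function $g$ may be scaled. By [10, Theorem 4.5], they approximate every function of $C_0^m(\mathbb R^d)$, with its derivatives, uniformly on $\mathbb R^d$. Apart from regularity and square integrability, the hypothesis is that some linear combination of shifted rotations of $g$ has a Fourier transform with dense support. We call this hypothesis *Ito's condition*. It allows isolated zeros, and it is satisfied for $m=0$ by the ramp function $\min(\max(t,0),1)$ of [10, Example 2.7]. We ask whether scaling remains dispensable when the units are counted.

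Uniform approximation on $\mathbb R^d$ with scaling was later studied qualitatively by van Nuland [17], and rates in weighted norms were obtained in [1,15]. In [2], a badly approximable target is constructed for a given activation function. The closest quantitative work known to us is that of Bi and Deng [4]. They treat $\tanh(t+1)-\tanh(t-1)$, whose Fourier transform has real zeros. By removing neighbourhoods of these zeros, they obtain the optimal Sobolev rate for linear spaces on bounded domains, with a scale that depends on $n$. We know of no earlier lower bound for the rate that is caused by such zeros.

Let $d\ge2$, and let $E_n(f,g)$ be the infimum of $\sup_{\mathbb R^d}|f-\bar f|$ over all sums (1.1). No bound is imposed on the coefficients or the shifts. Call an integrable $f$ *resonant at* $\lambda>0$ if $\hat f$ is not identically zero on the sphere $|\xi|=\lambda$. A Gaussian is resonant at every $\lambda$. We prove the following.

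(1) Let $g$ be symmetric and of polynomial growth, and let $f$ be resonant at $\lambda$. Suppose that, near $s=0$ and up to a smooth nonvanishing factor, $\hat g(\lambda+s)$ is either $s^k$ with an integer $k\ge1$, or $\exp(-|s|^{-\kappa})$ with $\kappa>0$. Put $\kappa=0$ in the first case. Then $E_n(f,g)\ge cn^{-(d+1)/(2d+2\kappa)}$ (Theorem 4.1).

(2) For the ramp function and a Schwartz function $f$ resonant at a positive multiple of $2\pi$,

$$c\,n^{-\frac12-\frac1{2d}}\le E_n(f,g)\le C\,n^{-\frac12-\frac1{2d}}\log n .$$

If $f$ is resonant at no such multiple, or if scaling is allowed, the error is $O(n^{-\frac12-\frac1{2(d-1)}}\log n)$ (Theorem 4.2).

(3) For a class of smooth activation functions and band-limited Schwartz targets, the exponent in (1) is exact, also for simultaneous approximation of derivatives (Theorem 4.3). Among entire sigmoid functions satisfying Ito's condition, every exponent in $(0,(d+1)/(2d)]$ occurs, and so does arbitrarily slow convergence (Theorem 4.4).

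Thus Ito's theorem admits no rate under its own hypotheses, and the absence of scaling costs a power of $n$ even for the ramp function. Section 2 constructs the test functions that give the lower bounds. Section 3 prepares the upper bounds by discretizing the inverse Radon transform.

## 2. Construction of test functions

Targets and activation functions are real. We write $\hat f(\xi)=\int f(x)e^{-\mathrm i x\cdot\xi}dx$, and denote by $\mu$ the surface measure on $S^{d-1}$, by $\|\cdot\|_p$ the $L^p$-norm and by $\mathcal S$ the Schwartz space. The constants $c,C>0$ may depend on $d,f,g$ and other fixed data, but never on the network. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ of integral 1, and set $\chi_T(s)=T\chi(Ts)$.

**Definition 2.1.** Let $g$ be a measurable function on $\mathbb R$ of at most polynomial growth.

(i) We call $g$ *symmetric* if $g(-t)\pm g(t+t_0)$ is a polynomial for some sign and some $t_0$.

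(ii) We call $\lambda>0$ an *isolated zero* of $\hat g$ if, near $\lambda$, the distribution $\hat g$ is a $C^\infty$-function vanishing exactly at $\lambda$.

(iii) Such a zero is *regular of flatness* $0$ if $\hat g(\lambda+s)=q(s)s^k$ near $s=0$ for an integer $k\ge1$. It is *regular of flatness* $\kappa>0$ if $\hat g(\lambda+s)=q(s)\exp(-|s|^{-\kappa})$ near $s=0$. In both cases $q$ is $C^\infty$ and $q(0)\ne0$.

We shall use Nazarov's uncertainty principle ([13]; see also [11]). It states that there is an absolute constant $C$ such that, if $I,S\subset\mathbb R$ have finite measure and $b\in L^2(\mathbb R)$ vanishes outside $I$, then

$$\|b\|_2^2\le Ce^{C|I||S|}\int_{\mathbb R\setminus S}|\hat b|^2.\tag{2.1}$$

Inequality (2.2) below and its proof are known [6,7]. Estimates related to part (ii) of the lemma appear in [14] for the circle and in [18] for extrapolation beyond an interval.

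**Lemma 2.2.** *Let $0<\eta\le1$, $0<\delta\le\eta/4$, $N\ge1$ and $t_1,\dots,t_N\in\mathbb R$. There is $\nu\in L^2(\mathbb R)$, vanishing outside $J_\delta=\{\delta\le|s|\le\eta\}$, such that $\hat\nu(t_j)=1$ for all $j$ and*

(i) $\|\nu\|_2\le C_0N^{1/2}$ *if* $N\delta\le\eta/8$;

(ii) $\|\nu\|_2\le C_0Ne^{C_0N\delta}$ *in all cases.*

*Here $C_0$ depends only on $\eta$.*

**Proof.** Let $\mathcal V$ be the span of the functions $e^{-\mathrm it_js}$. By the Riesz representation theorem, it suffices to bound $|P(0)|/\|P\|_{L^2(J_\delta)}$ for nonzero $P\in\mathcal V$.

Let $\{e_j\}$ be an orthonormal basis of $\mathcal V$ in $L^2(0,l)$. Then $\sum|e_j(s_0)|^2\le N/l$ at some $s_0\in[0,l]$, so that $|P(s_0)|^2\le(N/l)\int_0^l|P|^2$ on $\mathcal V$. As $\mathcal V$ is translation invariant,

$$|P(s)|^2\le\frac Nl\int_{s-l}^{s+l}|P|^2,\qquad P\in\mathcal V,\ s\in\mathbb R,\ l>0.\tag{2.2}$$

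(i) Taking $l=\eta/2$, we get
$$\int_{-\delta}^\delta|P|^2\le\frac{4N\delta}\eta\int_{-\eta}^\eta|P|^2\le\frac12\int_{-\eta}^\eta|P|^2 .$$
Now (2.2) with $l=\eta$ gives $|P(0)|^2\le(2N/\eta)\int_{J_\delta}|P|^2$.

(ii) By (2.2) with $l=\eta/4$, there is $w$, vanishing outside $[-\eta/4,\eta/4]$, with $\|w\|_2^2\le4N/\eta$ and $P(0)=(P*w)(0)$ on $\mathcal V$. Translation invariance gives $P=P*w$.

Let $b$ and $r$ be the restrictions of $P$ to $(-\delta,\delta)$ and to $J_\delta$, extended by zero. The function $b-b*w$ vanishes outside $[-\eta/2,\eta/2]$ and equals $r*w-r$ on this interval. Hence
$$\|b-b*w\|_2\le(1+\|w\|_1)\|r\|_2\le CN^{1/2}\|r\|_2 .$$
The set $S=\{|\hat w|>\frac12\}$ has measure at most $8\pi\|w\|_2^2\le CN$, and $|\hat b|\le2|\hat b(1-\hat w)|$ outside $S$. By (2.1), $\|b\|_2\le CN^{1/2}e^{CN\delta}\|r\|_2$. Finally, (2.2) gives $|P(0)|\le(N/\eta)^{1/2}\|b+r\|_2$. □

For the rest of this section, $\lambda$ is an isolated zero of $\hat g$, and $\gamma(s)=\hat g(\lambda+s)$. Fix $0<\eta\le\min(1/2,\lambda/4)$ so small that, on $[-2\eta,2\eta]$, the function $\gamma$ is smooth and vanishes only at 0. We shall correct the delta sequence $\chi_T$ slightly, so that it annihilates prescribed shifts of $g$.

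**Definition 2.3.** Let $\theta>0$, $T\ge8/\eta$ and $N>0$. The pair $(T,N)$ is *$\theta$-admissible* if, for every set of at most $N$ real numbers $t_j$, there is $u\in C_c^\infty(-2\eta,2\eta)$ such that

$$\int(\chi_T-u)(s)\,\gamma(s)\,e^{-\mathrm it_js}\,ds=0\quad\text{for all }j,\tag{2.3}$$

$$\|u\|_1\le\theta,\qquad\|u^{(l)}\|_2\le T^{l+1/2}\quad(0\le l\le d).\tag{2.4}$$

**Lemma 2.4.** *Let $\theta>0$.*

(i) *If $\lambda$ is regular of flatness $\kappa\ge0$, there is $c_1>0$ such that $(T,c_1T^{1+\kappa})$ is $\theta$-admissible for all large $T$.*

(ii) *Suppose that $T_n\to\infty$, $T_n\le n$, and $|\gamma^{(l)}(s)|\le Ce^{-n^2}$ for $|s|\le1/T_n$, $l\le d$ and large $n$. Then $(T_n,n)$ is $\theta$-admissible for all large $n$.*

**Proof.** For the empty set take $u=0$. Otherwise let $2/T\le\delta\le\eta/4$, take $\nu$ from Lemma 2.2, and set
$$V=\gamma\chi_T,\qquad u=\frac{\nu*V}{\gamma}.$$
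The function $u$ is smooth and supported in $J'=\{\delta/2\le|s|\le9\eta/8\}$. The integral in (2.3) is $\hat V(t_j)(1-\hat\nu(t_j))=0$. By the inequalities of Young and Schwarz,

$$\|u\|_1\le\|\nu\|_2\|V\|_1\|1/\gamma\|_{L^2(J')},\qquad
\|u^{(l)}\|_2\le C\|\nu\|_2\sum_{j=0}^l\|V^{(l-j)}\|_1\sup_{J'}|(1/\gamma)^{(j)}|.\tag{2.5}$$

(i) Put $\delta=B/T$, where $B\ge2$ is a constant to be chosen.

Suppose first that the zero has order $k$, and take $N=\eta/(8\delta)$. With constants independent of $B$,
$$\|\nu\|_2\le C\delta^{-1/2},\quad\|V^{(l)}\|_1\le CT^{l-k},\quad\|1/\gamma\|_{L^2(J')}\le C\delta^{1/2-k},\quad\sup_{J'}|(1/\gamma)^{(j)}|\le C\delta^{-k-j}.$$
Hence $\|u\|_1\le CB^{-k}$ and $\|u^{(l)}\|_2\le CB^{-k}T^{l+1/2}$. A large $B$ gives (2.4).

Suppose next that $\kappa>0$, and take $N=\delta^{-1-\kappa}$. Up to fixed powers of $T$, the factors in (2.5) involving $\nu$, $V$ and $1/\gamma$ are bounded by $\exp(C_0\delta^{-\kappa})$, $\exp(-T^\kappa)$ and $\exp(2^\kappa\delta^{-\kappa})$, respectively. Choose $B$ with $(C_0+2^\kappa)B^{-\kappa}\le\frac12$. Then the norms of $u$ in (2.5) are $O(T^C\exp(-T^\kappa/2))$, and (2.4) holds for large $T$.

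(ii) Take $\delta=\eta/4$. The factors involving $1/\gamma$ are then constants, so the norms of $u$ in (2.5) are $O(n^{d+1}e^{C_0n-n^2})$. □

A plane wave has its Fourier transform on a line. This was used for the converse part of [10, Theorem 4.5], and for lower bounds on the width in [5]. Here the lines are too numerous for a test function to avoid them. Instead, we treat all units in a small cap of directions as shifts of one function, and annihilate them in the radial variable.

**Proposition 2.5.** *Let $g$ be symmetric and let $f\in L^1(\mathbb R^d)$ be resonant at $\lambda$. There are positive constants $\theta,c,C_1,T_1$ such that, if $T\ge T_1$ and $(T,C_1nT^{1-d})$ is $\theta$-admissible, then*
$$E_n(f,g)\ge cT^{-(d+1)/2}.$$

**Proof.** Since $\hat f$ is continuous, there are an open cap $\Omega\subset S^{d-1}$ disjoint from $-\Omega$, a complex number $z$ with $|z|=1$, and $c_2>0$ such that, for large $T$,
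$$\operatorname{Re}\big(z\hat f((\lambda+s)\omega)\big)\ge c_2\qquad(\omega\in\Omega,\ |s|\le1/T).$$
Let $\bar f$ be a sum (1.1). By symmetry, each unit with direction in $-\Omega$ can be rewritten as a unit with the opposite direction plus a polynomial. We may therefore suppose that $\bar f$ is a polynomial plus a sum (1.1) with no $\omega_j$ in $-\Omega$.

For large $T$, the cap $\Omega$ contains at least $cT^{d-1}$ disjoint caps $Q=\{|\omega-\omega_Q|<1/T\}$. For a suitable $C_1$, at least half of them contain the directions of no more than $C_1nT^{1-d}$ units. Retain only these caps. For each of them, let $U_Q=\chi_T-u_Q$ be given by Definition 2.3 for the shifts of the units with $\omega_j\in Q$.

Fix a smooth $\zeta\ge0$ supported in the open unit ball and equal to 1 near the origin. Put $\zeta_Q(\omega)=\zeta(T(\omega-\omega_Q))$, and define
$$\psi(r\omega)=\sum_Q\zeta_Q(\omega)\,U_Q(r-\lambda)\quad(r>0),\qquad\Psi=\hat\psi .$$
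The function $\psi$ is smooth and supported in $\lambda/2\le|\xi|\le3\lambda/2$. We establish three properties of $\Psi$.

First, $\int\bar f\,\Psi=0$. Polynomials are annihilated because $\psi$ vanishes near the origin. The Radon transform of $\Psi$ in the direction $\omega_j$ is $(2\pi)^{d-1}$ times the Fourier transform of $r\mapsto\psi(r\omega_j)$. The latter function vanishes for $r\le0$, and it vanishes identically unless $\omega_j$ lies in a retained cap $Q$. In that case (2.3) gives
$$\int g(\omega_j\cdot x-t_j)\Psi(x)\,dx=(2\pi)^{d-1}\zeta_Q(\omega_j)e^{-\mathrm i\lambda t_j}\int U_Q(s)\gamma(s)e^{-\mathrm it_js}ds=0 .$$

Second, $|\int f\Psi|\ge c$. Indeed, $\int f\Psi=\int\hat f\psi$, and polar coordinates give
$$\operatorname{Re}\Big(z\int\hat f\psi\Big)\ge\Big(c_2(\lambda/2)^{d-1}-\theta(2\lambda)^{d-1}\|f\|_1\Big)\sum_Q\int\zeta_Q\,d\mu .$$
The last sum is bounded below independently of $T$. We fix $\theta$ so that the first factor is positive.

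Third, $\|\Psi\|_1\le CT^{(d+1)/2}$. On the cone over $Q$ we have
$$|\partial^\alpha\psi(\xi)|\le C\sum_{l\le|\alpha|}T^{|\alpha|-l}\,|U_Q^{(l)}(|\xi|-\lambda)| .$$
The cones are disjoint, so (2.4) gives $\|\partial^\alpha\psi\|_2\le CT^{|\alpha|+1/2}$ for $|\alpha|\le d$. By Plancherel's theorem,
$$\|\Psi\|_1\le\|(1+|x|/T)^{-d}\|_2\,\|(1+|x|/T)^d\Psi\|_2\le CT^{d/2}\sum_{|\alpha|\le d}T^{-|\alpha|}\|\partial^\alpha\psi\|_2\le CT^{(d+1)/2}.$$

Together these yield $c\le|\int(f-\bar f)\Psi|\le CT^{(d+1)/2}\sup|f-\bar f|$. □

## 3. Discretization of the inverse Radon transform

Write $\|f\|_{(m)}=\max_{|\alpha|\le m}\sup|\partial^\alpha f|$. As in [10], we represent the target by the inverse Radon transform. As in [4], we remove neighbourhoods of the zeros of $\hat g$. Removing a shell of width $1/T$ with a nonnegative cutoff would in general leave an error of order $1/T$. Vanishing moments reduce this error to $T^{-(d+1)/2}$.

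Fix a real even $\phi\in C_c^\infty(-1,1)$ with $\phi=1$ on $[-\frac12,\frac12]$ and $\int s^l\phi(s)\,ds=0$ for $0\le l<d$. The moments can be adjusted on $\frac12<|s|<1$.

Let $Z$ be either $2\pi\mathbb Z$ or a finite set with $0\in Z=-Z$. The letters $L$ and $T$ now denote powers of 2. Fix $L_0\in\{1,2,4,\dots\}$ such that the points of $Z$ are more than $4/L_0$ apart, and set
$$\Phi_L(s)=\sum_{z\in Z}\phi(L(s-z)),\qquad\Delta_{L_0}=1-\Phi_{L_0},\qquad\Delta_L=\Phi_{L/2}-\Phi_L\quad(L>L_0).$$
Each $\Delta_L$ vanishes within distance $1/(2L)$ of $Z$. For $L>L_0$ it is supported within distance $2/L$ of $Z$. For $f\in\mathcal S(\mathbb R^d)$ define the real functions

$$p_L(t,\omega)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat f(s\omega)\,\Delta_L(s)\,e^{\mathrm ist}\,ds.\tag{3.1}$$

**Lemma 3.1.** *For $T\ge L_0$ and every $m$,*

$$f(x)=e_T(x)+\sum_{L_0\le L\le T}\int p_L(\omega\cdot x,\omega)\,d\mu(\omega),\qquad\|e_T\|_{(m)}\le C_mT^{-(d+1)/2}.\tag{3.2}$$

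*If $\nabla_\omega$ is the gradient on the sphere, then for all $r$ and $K$*

$$|\partial_t^rp_L|+|\partial_t^r\nabla_\omega p_L|\le C_{r,K}L^{-\sigma}(1+|t|/L)^{-K}\tag{3.3}$$

*with $\sigma=1$. If $f$ is resonant at no positive point of $Z$, then (3.3) holds with $\sigma=2$.*

**Proof.** Fourier inversion in polar coordinates gives the identity in (3.2), with $\hat e_T(\xi)=\hat f(\xi)\Phi_T(|\xi|)$. Since $f$ may be replaced by its derivatives, it suffices to estimate $e_T$ for $m=0$. The point $z=0$ contributes $O(T^{-d})$.

A point $z>0$ contributes $(2\pi)^{-d}f_z*\Gamma_z$, where $\hat f_z(\xi)=\hat f(\xi)\phi(L_0(|\xi|-z)/2)$ and
$$\Gamma_z(x)=\int\phi(T(r-z))\,r^{d-1}\hat\mu(rx)\,dr .$$
Every derivative of $\hat\mu$ is $O((1+|x|)^{-(d-1)/2})$, since it is the Fourier transform of a smooth density on the sphere [16, Chapter VIII]. Hence, for $|r-z|\le1/T$,
$$\big|\partial_r^l\big(r^{d-1}\hat\mu(rx)\big)\big|\le C_lz^{d-1}(1+|x|)^{l-(d-1)/2}.$$
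For $|x|\ge T$, use this with $l=0$. For $|x|<T$, subtract the Taylor polynomial of degree $d-1$ at $r=z$, which contributes nothing to the integral, and use $l=d$. In both cases $|\Gamma_z(x)|\le Cz^{d-1}T^{-(d+1)/2}$. The norms $\|f_z\|_1$ decrease faster than any power of $z$, so summation over $z$ proves (3.2).

Let $A(s)$ be $s^r|s|^{d-1}\hat f(s\omega)$ or a component of its spherical gradient. On each half-line, $A$ and its derivatives are bounded and rapidly decreasing, uniformly in $\omega$. The support properties of $\Delta_L$ give $\|(A\Delta_L)^{(j)}\|_1\le C_jL^{j-1}$. In the nonresonant case $A$ vanishes on $Z$, including at the origin because $d\ge2$. Each term of the Leibniz formula then gains a factor $1/L$. Integration by parts gives (3.3). □

We choose the directions by stratified random sampling, as in [3,12]. A general position argument deals with the unbounded domain.

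**Lemma 3.2.** *Let $\ell,M,R\ge1$. Suppose that $q$ is a function on $\mathbb R\times S^{d-1}$ which vanishes for $|t|\ge\ell$, is bounded by $A$, and has Lipschitz constant at most $AM$. There are at most $CR^{d-1}$ directions $\omega_j$, and positive weights $w_j$ with sum $\mu(S^{d-1})$, such that*

$$\sup_{x\in\mathbb R^d}\Big|\int q(\omega\cdot x,\omega)\,d\mu(\omega)-\sum_jw_j\,q(\omega_j\cdot x,\omega_j)\Big|\le CA(M\ell)^{1/2}R^{-d/2}\log(2RM\ell).\tag{3.4}$$

*The function $q$ may be vector-valued. The constant depends only on $d$ and the number of components.*

**Proof.** Let $A=1$ and $v=(M\ell R^{-d})^{1/2}$. The Voronoi cells of a maximal $1/(2R)$-separated set partition the sphere into cells of diameter at most $1/R$, with measures $w_j$ comparable to $R^{1-d}$. Choose the $\omega_j$ independently and uniformly in these cells. Let $D(x)$ be a component of the difference in (3.4). It has mean zero.

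Fix $x$ and put $\rho=1+|x|$. The oscillation of $q(\omega\cdot x,\omega)$ on a cell is at most $2\min(1,M\rho/R)$. A belt $\{|\omega\cdot e|\le\tau\}$ with $|e|=1$ has measure at most $C\tau$. Hence the cells meeting $\{|\omega\cdot x|\le\ell\}$ have total measure at most $C(\ell/\rho+1/R)$, and
$$\operatorname{Var}D(x)\le CR^{1-d}M\min(1,\rho/R)\,(\ell/\rho+1/R)\le Cv^2 .$$
Each summand is bounded by $CR^{1-d}\le Cv$. Bernstein's inequality gives

$$\Pr(|D(x)|>yv)\le2e^{-cy}\qquad(y\ge1).\tag{3.5}$$

The probability that $\omega_j$ lies within $\tau$ of a given proper subspace is at most $CR^{d-1}\tau$. The determinant of $d$ directions is, in modulus, the product of the distances of each from the span of its predecessors. Take $\tau=cR^{1-d^2}$ with $c$ small. By a union bound, with probability at least $3/4$ all determinants of $d$ distinct directions have modulus at least $\tau^d$.

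On this event, Cramer's rule shows that at most $d-1$ summands are nonzero when $|x|>X=C\ell\tau^{-d}$. For such $x$ the sum is $O(R^{1-d})$ and the integral is $O(\ell/X)$, so $|D(x)|\le Cv$.

Finally, $D$ has Lipschitz constant at most $CM$. The ball $|x|\le X$ has a net of mesh $R^{-d/2}/M$ with at most $(2RM\ell)^C$ points. Apply (3.5) at these points and to each component, with $y$ a large multiple of $\log(2RM\ell)$. Then (3.4) holds with positive probability. □

It remains to replace $p_L$ by shifts of $g$. Let $\mathcal S_\Lambda$ consist of the $f\in\mathcal S(\mathbb R^d)$ with $\hat f(\xi)=0$ for $|\xi|\ge\Lambda$.

**Definition 3.3.** Let $\Lambda>0$ and $\kappa\ge0$. The class $\mathcal G(\Lambda,\kappa)$ consists of the smooth functions $g$ such that

(a) $g'\in\mathcal S(\mathbb R)$, and the Fourier transform of $g'$ does not vanish to infinite order at 0;

(b) every zero of $\hat g$ in $(0,\Lambda]$ is regular of flatness at most $\kappa$;

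(c) if $\kappa>0$, then $\hat g(s)=O(\exp(-|s|^K))$ as $|s|\to\infty$, for every $K$.

For such $g$, we take $Z$ to consist of 0 and the zeros of $\hat g$ in $0<|s|\le\Lambda$. This set is finite by (a) and (b).

**Lemma 3.4.** *Let $g\in\mathcal G(\Lambda,\kappa)$, $f\in\mathcal S_\Lambda$, $m\ge0$ and $\theta>0$. For all large $T$, all $L_0\le L\le T$ and all $\omega$, some linear combination of at most $CL^{1+\kappa}T^{2\theta}$ shifts of $g$ approximates $p=p_L(\cdot,\omega)$ within $T^{-d}$ in the norm $\|\cdot\|_{(m)}$ on $\mathbb R$.*

**Proof.** The transform $\hat p$ is supported in $S_L=\{|s|\le\Lambda,\ \operatorname{dist}(s,Z)\ge1/(2L)\}$. Let $W(s)$ be the product of the factors $\exp(-|s-z|^{-\kappa_z})$ over those nonzero $z\in Z$ for which $|z|$ has flatness $\kappa_z>0$. An empty product is 1.

Write $\hat g=uW$ on $\mathbb R\setminus\{0\}$. Then $su(s)$ is smooth, and its zeros in $[-\Lambda,\Lambda]$ lie in $Z$ and have finite order. Hence, for a fixed $k$, we have $|(1/u)^{(j)}|\le C_jL^{k+j}$ on $S_L$. The function $y$ defined by $\hat y=\hat p/u$ therefore satisfies $|y(t)|\le C_KL^k(1+|t|/L)^{-K}$. Let $y_1$ be its restriction to $|t|\le LT^\theta$, extended by zero. For large $T$,
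$$\|y_1\|_1\le CT^{k+1},\qquad\|y-y_1\|_1\le T^{-d-2}.$$

We next use a cutoff of Ehrenpreis type. Put $J=\lceil L^\kappa T^\theta\rceil+2$. Let $\zeta$ be the indicator of the $1/(8L)$-neighbourhood of $S_L$, convolved with $J$ copies of $\chi_{8JL}$. Then $\zeta=1$ on $S_L$, its support is at distance at least $1/(4L)$ from $Z$, and $|\zeta^{(j)}|\le(CJL)^j$ for $j\le J$.

Define Schwartz functions $\Gamma$ and $v$ by $\hat\Gamma=\zeta/W$ and $v=y_1*\Gamma$. Then $\hat v\hat g-\hat p=\zeta u(\hat y_1-\hat y)$. This is supported in $|s|\le\Lambda+1$, and $|\zeta u|\le CL$. Hence

$$\|v*g-p\|_{(m)}\le CT^{-d-1}.\tag{3.6}$$

Put $h=T^{-\theta}$. By Poisson's formula, the series

$$h\sum_{j\in\mathbb Z}v(jh)\,g(t-jh)\tag{3.7}$$

has Fourier transform $\hat g(s)\sum_l\hat v(s-2\pi l/h)$. For large $T$, the terms with $l\neq0$ have disjoint supports in $|s|\ge\pi/h$. Thus (3.7) differs from $v*g$ in $\|\cdot\|_{(m)}$ by at most
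$$CT^{k+1}e^{CL^\kappa}\int_{|s|\ge\pi T^\theta}|s|^m|\hat g(s)|\,ds=O(T^{-d-1}).$$
Here we used (a) if $\kappa=0$, and (c) if $\kappa>0$.

To truncate (3.7), note that $1/W$ extends holomorphically to the disc of radius $1/(8L)$ about each point of the support of $\zeta$, with modulus at most $e^{CL^\kappa}$. The formulas of Cauchy and Leibniz give $|\hat\Gamma^{(J)}|\le e^{CL^\kappa}(C_2JL)^J$, where $C_2\ge1$. Put $\ell_1=3C_2JL$. For $|t|\ge\ell_1$ and large $T$, integrating by parts $J$ times gives
$$|\Gamma(t)|\le Ce^{CL^\kappa}3^{-J}(\ell_1/t)^2\le C\exp(-T^\theta)(\ell_1/t)^2 .$$
Since $\ell_1\ge LT^\theta$, the function $v$ obeys the last bound for $|t|\ge2\ell_1$, with an extra factor $CT^{k+1}$. All derivatives of $g$, and $g$ itself, are bounded. Deleting the terms of (3.7) with $|jh|>2\ell_1$ therefore costs $O(T^{-d-1})$.

There remain $O(\ell_1/h)=O(L^{1+\kappa}T^{2\theta})$ terms. We take the real part and use (3.6). □

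## 4. Theorems on the rate of approximation

We write $E_n^m(f,g)$ for the infimum of $\|f-\bar f\|_{(m)}$ over the sums (1.1), so that $E_n^m\ge E_n^0=E_n$. We also put
$$\beta=\frac d{2d-2},\qquad\text{so that}\qquad\frac{d+1}{2d}<\beta\le1 .$$

**Theorem 4.1.** *Let $g$ be a symmetric measurable function of at most polynomial growth. Suppose that $\hat g$ has a regular zero $\lambda>0$ of flatness $\kappa\ge0$, and that $f\in L^1(\mathbb R^d)$ is resonant at $\lambda$. Then there is $c>0$ such that*
$$E_n(f,g)\ge c\,n^{-(d+1)/(2d+2\kappa)}\qquad\text{for all }n\ge1 .$$

**Proof.** Take $\theta$ and $C_1$ from Proposition 2.5, and then $c_1$ from Lemma 2.4(i). If $T$ is a sufficiently large constant multiple of $n^{1/(d+\kappa)}$, then $C_1nT^{1-d}\le c_1T^{1+\kappa}$, and the proposition applies. □

**Theorem 4.2.** *Let $g(t)=\min(\max(t,0),1)$, $f\in\mathcal S(\mathbb R^d)$ and $n\ge2$.*

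(i) *If $f$ is resonant at $2\pi l$ for some integer $l\ge1$, then*
$$c\,n^{-(d+1)/(2d)}\le E_n(f,g)\le C\,n^{-(d+1)/(2d)}\log n .$$

(ii) *Otherwise, $E_n(f,g)\le Cn^{-\beta}\log n$.*

(iii) *In either case, $f$ can be approximated uniformly on $\mathbb R^d$ within $Cn^{-\beta}\log n$ by a linear combination of $n$ scaled units $g(c_j(\omega_j\cdot x-t_j))$.*

**Proof.** We have $g(-t)+g(t+1)=1$, and $\hat g(s)=-(1-e^{-\mathrm is})/s^2$ for $s\ne0$. The lower bound thus follows from Theorem 4.1.

For the upper bounds in (i) and (ii), take $Z=2\pi\mathbb Z$ and $L_0=1$, with $\sigma=1$ in (i) and $\sigma=2$ in (ii). Write $\mathcal DH(t)=H(t)-H(t-1)$. A compactly supported continuous polygonal function with $N$ knots has the form $H=\sum_{j\le N}b_j(t-t_j)_+$. Then $\mathcal DH=\sum_{j\le N}b_jg(t-t_j)$.

Define $H_L$ by (3.1) with the integrand divided by $1-e^{-\mathrm is}$, so that $\mathcal DH_L=p_L$. On the support of $\Delta_L$, the $j$th derivative of $(1-e^{-\mathrm is})^{-1}$ is $O(L^{j+1})$. The proof of Lemma 3.1 therefore shows that $H_L$ satisfies (3.3) with $L^{1-\sigma}$ in place of $L^{-\sigma}$.

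Let $Y$ and $M$ range over $1,2,4,\dots$. Put $\phi_1=\phi$ and $\phi_Y(t)=\phi(t/Y)-\phi(2t/Y)$ for $Y\ge2$, so that $\sum_Y\phi_Y=1$. Suppressing $\omega$, set $H_{L,Y}(t)=H_L(t)\phi_Y(t/L)$ and
$$p_{L,Y}(t)=\mathcal DH_{L,Y}(t)=p_L(t)\phi_Y(t/L)+H_L(t-1)\big[\phi_Y(t/L)-\phi_Y((t-1)/L)\big].$$
The bracket and its derivatives are $O(1/L)$. By (3.3) with $K=2$, the functions $p_{L,Y}$ and $\nabla_\omega p_{L,Y}$, and their first two $t$-derivatives, are $O(L^{-\sigma}Y^{-2})$.

Let $I_M$ be polygonal interpolation in $t$ at the points of $M^{-1}\mathbb Z$, and let $I_{1/2}=0$. These operators commute with $\mathcal D$. Hence
$$q_{L,Y,M}=(I_M-I_{M/2})p_{L,Y}=\mathcal D(I_M-I_{M/2})H_{L,Y}$$
is, for each $\omega$, a linear combination of at most $CLYM$ shifts of $g$. By the error estimates for linear interpolation, it satisfies the hypotheses of Lemma 3.2 with $\ell=2LY$, this $M$, and $A=CL^{-\sigma}(YM)^{-2}$. Moreover, $\sum_{Y,M}q_{L,Y,M}=p_L$ uniformly.

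We assign a number $R>0$ to each piece. If $R\ge1$, we apply Lemma 3.2. If $R<1$, we discard the piece, with error at most $CA$. In both cases the piece uses at most $CLYMR^{d-1}$ units, and its error is at most

$$CL^{1/2-\sigma}(YM)^{-3/2}R^{-d/2},\tag{4.1}$$

multiplied by $\log(4RLYM)$ if $R\ge1$. Put $\epsilon=1/(2d)$. Then $(1-\epsilon)\beta=\frac12+\frac1{4d-4}$ and $(1+\epsilon)\beta\le\frac54$.

(i) Use (3.2) with $T\ge2$, and choose
$$R^{d-1}=T^{d-1}(T/L)^{1-\epsilon}(YM)^{-1-\epsilon}.$$
A piece then uses at most $CT^d(L/T)^\epsilon(YM)^{-\epsilon}$ units. For the retained pieces, $R,L,Y,M\le T^d$. By (4.1), the error of a piece is at most
$$CT^{-(d+1)/2}(L/T)^{1/(4d-4)}(YM)^{-1/4}\log T .$$
Sum these geometric series over $L\le T$, $Y$ and $M$, and add $e_T$. We obtain a network of at most $CT^d$ units with error at most $CT^{-(d+1)/2}\log T$. Taking the largest $T$ with $CT^d\le n$ proves (i).

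(ii) Let $T\to\infty$ in (3.2), and choose $R^{d-1}=n(LYM)^{-1-\epsilon}$. The total number of units is $O(n)$. By (4.1), the error of a piece is at most $Cn^{-\beta}(LYM)^{-1/4}\log n$, which is summable.

(iii) Take $Z=\{0\}$, so that $\sigma=2$ for every $f$, and set $p_{L,Y}(t)=p_L(t)\phi_Y(t/L)$. A compactly supported continuous polygonal function with $N$ knots is a linear combination of $N-1$ scaled shifts of $g$. The proof of (ii) now applies. □

**Theorem 4.3.** *Let $g\in\mathcal G(\Lambda,\kappa)$, $f\in\mathcal S_\Lambda$ and $m\ge0$. As $n\to\infty$:*

(i) $E_n^m(f,g)\le n^{-(d+1)/(2d+2\kappa)+o(1)}$.

(ii) *If $g$ is symmetric and $f$ is resonant at a zero of $\hat g$ of flatness exactly $\kappa$, then*
$$E_n^m(f,g)=n^{-(d+1)/(2d+2\kappa)+o(1)}.$$

(iii) *If $\kappa=0$ and $f$ is resonant at no positive zero of $\hat g$, then $E_n^m(f,g)\le n^{-\beta+o(1)}$.*

**Proof.** Fix $\theta>0$ and let $T$ be large. The derivative $\partial^\alpha$ of $p_L(\omega\cdot x,\omega)$ is $\omega^\alpha\partial_t^{|\alpha|}p_L(\omega\cdot x,\omega)$. Apply Lemma 3.2 to the vector
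$$q(t,\omega)=\big(\phi(t/\ell)\,\omega^\alpha\,\partial_t^{|\alpha|}p_L(t,\omega)\big)_{|\alpha|\le m},$$
with $\ell=LT^\theta$, $A=CL^{-\sigma}$ and $M=1$. By (3.3), removing the factor $\phi(t/\ell)$ changes both the integral and the sum by $O(T^{-d})$.

Next replace each $p_L(\cdot,\omega_j)$ by the linear combination of Lemma 3.4. The weights have sum $\mu(S^{d-1})$, so this also costs $O(T^{-d})$. The $L$th integral in (3.2) is thus approximated in $\|\cdot\|_{(m)}$ within
$$CL^{1/2-\sigma}T^{\theta/2}R^{-d/2}\log(2R\ell)+CT^{-d}$$
by at most $CR^{d-1}L^{1+\kappa}T^{2\theta}$ units. There are $O(\log T)$ values of $L$.

For (i), take $\sigma=1$ and $R^{d-1}=T^d/L$. Since $\beta>\frac12$, we have $L^{-1/2}R^{-d/2}\le T^{-(d+1)/2}$. The total error is $O(T^{-(d+1)/2+\theta})$, with $O(T^{d+\kappa+3\theta})$ units.

For (iii), take $\sigma=2$ and $R^{d-1}=T/L$. The total error is $O(T^{-\beta+\theta})$, with $O(T^{1+3\theta})$ units.

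As $\theta$ is arbitrary, (i) and (iii) follow. Statement (ii) follows from (i) and Theorem 4.1. □

For example, $\tanh(t+1)-\tanh(t-1)$ is even and has Fourier transform $2\pi\sin s/\sinh(\pi s/2)$ [4]. Its exponent is therefore exactly $(d+1)/(2d)$ for every $f\in\mathcal S_\Lambda$ resonant at a positive multiple of $\pi$. The function $\tanh$ itself falls under (iii).

In the last theorem, $\mathcal H$ is the class of strictly increasing entire sigmoid functions $h$ such that $h(-t)=1-h(t)$, $h'\in\mathcal S(\mathbb R)$, and the Fourier transform of $h'$ is positive on $\mathbb R\setminus\{-2,2\}$. For $h\in\mathcal H$, the difference $h(t)-h(t-1)$ is a Schwartz function whose transform has a discrete set of zeros. Thus $h$ satisfies Ito's condition for every $m$.

**Theorem 4.4.** (i) *For every $\rho\in(0,(d+1)/(2d)]$ there is $h\in\mathcal H$ such that*
$$E_n^m(f,h)=n^{-\rho+o(1)}$$
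*for every $m\ge0$ and every band-limited $f\in\mathcal S(\mathbb R^d)$ resonant at $2$.*

(ii) *For every positive sequence $\varepsilon_n\to0$ there is $h\in\mathcal H$ such that every $f\in L^1(\mathbb R^d)$ resonant at $2$ satisfies $E_n(f,h)\ge\varepsilon_n$ for all large $n$.*

(iii) *Let $h\in\mathcal H$, $f\in\mathcal S_\Lambda$, and $h_c(t)=h(ct)$ with a fixed $c>\Lambda/2$. Then $E_n^m(f,h_c)\le n^{-\beta+o(1)}$ for every $m$.*

**Proof.** Let $\gamma_0$ be an even $C^\infty$-function which vanishes at 0, is positive elsewhere, and has derivatives of at most polynomial growth. Define a real even $G_1\in\mathcal S(\mathbb R)$ by
$$\hat G_1(s)=e^{-\cosh s}\,\gamma_0(s-2)\,\gamma_0(s+2).$$

We make $G_1$ positive without changing its transform near $\pm2$. Take an even $P\in\mathcal S(\mathbb R)$ with $P\ge0$, $P\ge1$ on $[-1,1]$, and $\hat P\ge0$ supported in $[-1,1]$. A multiple of the square of the Fourier transform of an even nonnegative bump on $[-\frac12,\frac12]$ has these properties. Let $b_0=\sup(|G_1(t)|+e^{-t^2})$, and for $j\ge1$ let $b_j$ be the same supremum over $|t|\ge2^{j-1}$. Since $b_j=O(2^{-jK})$ for every $K$, the function
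$$G(t)=G_1(t)+\sum_{j\ge0}b_jP(2^{-j}t)$$
is a strictly positive even Schwartz function. We have $\hat G\ge\hat G_1$, with equality outside $[-1,1]$. In particular, $G$ is entire.

Consequently $h(t)=\hat G(0)^{-1}\int_{-\infty}^tG$ belongs to $\mathcal H$. It satisfies (a) and (c) of Definition 3.3. Near $s=0$, the function $\hat h(2+s)$ is $\gamma_0(s)$ times a smooth nonvanishing factor.

(i) Put $\kappa=(d+1)/(2\rho)-d\ge0$. Take $\gamma_0(s)=s^2$ if $\kappa=0$, and $\gamma_0(s)=\exp(-|s|^{-\kappa})$ otherwise. Then apply Theorem 4.3(ii).

(ii) We may suppose that $\varepsilon_n\ge1/n$. Put $T_n=\varepsilon_n^{-1/(d+1)}$, so that $T_n\to\infty$ and $T_n\le n$. Let $B$ be a smooth even function which vanishes on $[-1,1]$, is positive elsewhere, and is constant for $|s|\ge2$.

For each $j\ge1$, there is $n_j$ such that $B(2^js)$ vanishes on $|s|\le1/T_n$ whenever $n>n_j$. Choose $\tau_j>0$ with
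$$\|\tau_jB(2^j\cdot)\|_{(j+d)}\le2^{-j}\exp(-n_j^2),$$
and set $\gamma_0(s)=\sum_j\tau_jB(2^js)$. This function has the properties required above, and $|\gamma_0^{(l)}(s)|\le e^{-n^2}$ for $|s|\le1/T_n$ and $l\le d$.

For large $n$ we have $C_1nT_n^{1-d}\le n$. Lemma 2.4(ii) and Proposition 2.5 then give
$$E_n(f,h)\ge cT_n^{-(d+1)/2}=c\,\varepsilon_n^{1/2}\ge\varepsilon_n .$$

(iii) The transform of $h_c$ has no zero in $(0,\Lambda]$. Hence $h_c\in\mathcal G(\Lambda,0)$, and Theorem 4.3(iii) applies. □

## 5. Discussion

The exponents come from a simple count. An accuracy of $T^{-(d+1)/2}$ requires the network to resolve the resonant sphere to within $1/T$. There are about $T^{d-1}$ caps of this radius, and a typical cap needs about $T^{1+\kappa}$ shifts. The order of a finite zero does not affect the exponent. The exponent $\frac12+\frac1{2d}$ also occurs in Makovoz's upper bound [12], but that result concerns a class of limited smoothness on a bounded domain. Here it is exact for a single Gaussian target.

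For the ramp function, the loss occurs only on unbounded domains. On a fixed ball, a scaled ramp unit is a linear combination of a bounded number of unscaled ones, because $t_+=\sum_{j\ge0}g(t-j)$. Scaling can therefore save only a constant factor in the number of units there. On $\mathbb R^d$ it saves a power, by Theorem 4.2. Likewise, the zeros which do not affect the rate in the setting of [4] lower the exponent when the scale is fixed and the domain is $\mathbb R^d$.

The proof of Theorem 4.1 remains valid for $d=1$, with one point of $S^0$ as the only cap. For the ramp function it gives the lower bound $c/n$. The linearly decreasing coefficients of [10, Example 2.7] approximate a fixed triangular function of half-width $1/k$, $k\ge2$, within $O(1/n)$ by $n$ shifts. This target is resonant at $2\pi$, so that construction has the optimal order.

We have not determined whether the logarithm in Theorem 4.2(i) is necessary, or whether symmetry can be dropped from Theorem 4.1. The upper bounds for smooth activation functions are proved only for band-limited targets. The bounds with exponent $\beta$ are included for comparison, and we make no claim about their sharpness.
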